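\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\be}{\mathbf{e}}

\begin{document}
\title{On Good Lattices Whose Quantization Noise\\ Can Only Be Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which i.i.d.\ distributions the quantization noise of a given lattice can approach, for target densities that are bounded, continuous almost everywhere and of finite variance. We construct a sequence of lattices, good for covering and for mean-square quantization, such that for each non-Gaussian target, every cell at every scale has divergence at least linear in the dimension. More generally, call a sequence of lattices matched to a target if, for suitable cells, the overlap of the noise with the target decays subexponentially. We characterize when being matched to one target forces being matched to another. The matched sequences determine the target up to shift and reflection, yet one-way implications between different targets do occur.
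\end{abstract}

\section{Introduction}
The error of a dithered lattice quantizer is uniform over a cell of the lattice. Its distribution therefore depends on two choices, that of the lattice and that of the cell. Zamir and Feder \cite{ZF} proved that the covering lattices of Rogers \cite{Rogers} are asymptotically optimal for mean-square error (MSE), and that the noise of their Voronoi cells approaches white Gaussian noise in normalized divergence. Erez, Litsyn and Zamir \cite{ELZ} showed that lattices from Loeliger's random ensemble \cite{Loeliger} are good in several senses at once, and noted an extension to $r$-th power distortion. Gariby and Erez \cite{GE} then showed that the same ensemble, with cells chosen by typicality, approaches any i.i.d.\ law whose density is continuous and positive on a compact interval and zero elsewhere.

In the latter result it is the cell that carries the shape of the target. The lattice is drawn at random, given only the entropy of the target and a resolution. Gariby and Erez remark that the covering argument of \cite{ZF} does not readily extend to general targets. This leaves open whether the obstacle lies in the argument or in the lattices. Can their theorem be strengthened so that \emph{every} good lattice, given a suitable cell, approaches every target? Such a strengthening would apply at once to structured quantizers that are known to be good for MSE, such as polar lattices \cite{polar}.

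We show that it is false for all non-Gaussian targets simultaneously, among bounded, almost everywhere continuous densities of finite variance. One sequence of covering-good lattices misses each of them by a divergence that is at least linear in the dimension. The same sequence is suboptimal for $r$-th power distortion for every $r\ne2$. The example comes from an exact criterion for when lattices suited to one target must suit another. For a Gaussian target, the criterion leads to an uncertainty principle of the type of Hardy's \cite{Hardy}.

Work since \cite{GE} has sharpened the positive side. Ordentlich \cite{Ord} obtained fine bounds for the Voronoi cells of random lattices, and Ling and Li \cite{LL} obtained exactly prescribed errors with shift-periodic quantizers. The nearest negative result for lattices known to us concerns weighted quadratic distortion: as noted by Harbuzova, Ordentlich and Polyanskiy \cite{HOP}, every lattice is as poor as $\ZZ^n$ for some weight matrix. That matrix depends on the lattice, whereas our targets are fixed and memoryless.

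The closest ideas come from channel coding. \c{S}a\c{s}o\u{g}lu \cite[Ch.~7]{Sasoglu} showed that a good code remains good, under optimal decoding, on any channel that is more capable in the sense of K\"orner and Marton \cite{KM}; see also \cite{SR}. Hassani, Korada and Urbanke \cite{HKU} showed that polar codes are not universal under successive cancellation. Our criterion is a lattice analogue of the more capable order, and our lower bound holds for every choice of cell, hence for every lattice encoding rule.

Section~\ref{sec:pre} fixes notation and states the results. Section~\ref{sec:con} describes the lattices. Section~\ref{sec:proof} proves the criterion, and Section~\ref{sec:gauss} applies it to the Gaussian target. Section~\ref{sec:ex} gives examples. The remaining proofs are in the appendices.

\section{Preliminaries and statement of main results}
\label{sec:pre}
\subsection{Lattices, Cells and Targets}
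Logarithms are natural, lattices have full rank, and sets are Borel. A \emph{cell} of a lattice $\Lambda\subset\RR^n$ is a set $\cV$ containing exactly one point of each coset of $\Lambda$. All cells have the same volume $V(\Lambda)$. A set that meets each coset at most once is contained in a cell, and a set that meets each coset contains a cell. The \emph{lattice quantization noise} (LQN) is a vector $\bU$ uniform on $\cV$.

A sequence $\Lambda_n\subset\RR^n$ is \emph{good for covering} if its covering radius is asymptotic to the radius of the ball of volume $V(\Lambda_n)$. For $r>0$, put
\[
G_r(\Lambda)=\inf_{\cV}\frac{E\sum_i|U_i|^r}{nV(\Lambda)^{r/n}},\qquad
G_r^*=\frac1{er}\Big(\int e^{-|x|^r}dx\Big)^{-r}.
\]
The entropy bound gives $G_r(\Lambda)\ge G_r^*$. A sequence is \emph{good for MSE} if $G_2(\Lambda_n)\to G_2^*=1/(2\pi e)$.

\begin{definition}
A probability density on $\RR$ is \emph{admissible} if it is bounded, continuous almost everywhere, and has finite variance.
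\end{definition}

This class contains the permissible densities of \cite{GE}, the standard Gaussian density $\gamma$, and the densities proportional to $e^{-|x|^r}$. We write $h(f)$ for the differential entropy, $\hat f$ for the characteristic function, and $f^n$ for the product density. The vector $\bW_f$, or simply $\bW$, has i.i.d.\ components distributed as $W_f\sim f$.

For admissible $f$, Cauchy--Schwarz gives $\int\sqrt f<\infty$, so $\log f(W_f)$ has a finite moment generating function near zero. Hence, for each $\epsilon>0$, the typical set
\[
A_\epsilon=\{w\in\RR^n:\ |\log f^n(w)+nh(f)|\le\epsilon n\}
\]
misses only an exponentially small probability.

The \emph{overlap} of two random vectors is $\omega(\bU,\bW)=\int\min(p_{\bU},p_{\bW})$, which is one minus their total variation distance. Let $D_\infty(\bU\|\bW)$ be the supremum over $\cV$ of $\log(p_\bU/p_\bW)$. The Bretagnolle--Huber inequality \cite[Lemma~2.6]{Tsy} gives
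\begin{equation}
\omega(\bU,\bW)\ge\tfrac12e^{-D(\bU\|\bW)}\ge\tfrac12e^{-D_\infty(\bU\|\bW)}.
\label{eq:BH}
\end{equation}

\subsection{Statement of main result}
\begin{theorem}
\label{th:gauss}
There is a sequence of lattices $\Lambda_n\subset\RR^n$, good for covering and for MSE, with the following property. For every admissible non-Gaussian density $g$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $t>0$ and every cell of $t\Lambda_n$, the LQN satisfies
\[
\omega(\bU,\bW_g)\le e^{-cn}\qquad\text{and}\qquad D(\bU\|\bW_g)\ge cn .
\]
\end{theorem}

The lattice may be rescaled, but the coordinate axes are fixed. The bound on the overlap is the stronger of the two. A few outlying coordinates can make a divergence large, whereas here the two distributions are exponentially close to being mutually singular.

\begin{corollary}
\label{cor:r}
The lattices of Theorem~\ref{th:gauss} satisfy $\liminf_nG_r(\Lambda_n)>G_r^*$ for every $r>0$ other than $r=2$.
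\end{corollary}

\subsection{General targets}
In the next definition, $n$ may run over any infinite set of dimensions.

\begin{definition}
A sequence $\Lambda_n\subset\RR^n$ is \emph{matched} to $f$ if it has cells for which $\omega(\bU,\bW_f)\ge e^{-o(n)}$.
\end{definition}

By (\ref{eq:BH}), a sequence with $\frac1nD(\bU\|\bW_f)\to0$ is matched to $f$. Conversely, Lemma~\ref{lem:complete} below gives a matched sequence vanishing normalized divergence once about $\sqrt n$ coordinates are appended.

For a lattice $\Gamma\subset\RR^m$, define the \emph{equivocation}
\begin{equation}
H_f(\Gamma)=H(\bW_f\mid \bW_f\bmod\Gamma)
=E\log\frac{\sum_{\lambda\in\Gamma}f^m(\bW_f+\lambda)}{f^m(\bW_f)} .
\label{eq:H}
\end{equation}

\begin{definition}
For admissible $f$ and $g$, write $f\preceq g$ if $h(f)=h(g)$ and $H_g(\Gamma)\le H_f(\Gamma)$ for every lattice $\Gamma$ of every dimension.
\end{definition}

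\begin{theorem}
\label{th:order}
For every admissible $f$ there are lattices $\Lambda_n^f\subset\RR^n$, with bounded cells satisfying $D_\infty(\bU\|\bW_f)=o(n)$, such that the following are equivalent for every admissible $g$:
\begin{enumerate}
\item[(a)] $f\preceq g$;
\item[(b)] every sequence matched to $f$ is matched to $g$;
\item[(c)] some subsequence of $\Lambda_n^f$ is matched to $g$.
\end{enumerate}
\end{theorem}

Thus $\Lambda_n^f$ serves as few targets as any sequence matched to $f$ can. Theorem~\ref{th:gauss} has the following counterpart in the opposite direction.

\begin{corollary}
\label{cor:rev}
If $f$ is admissible and not Gaussian, then $\liminf_nG_2(\Lambda_n^f)>1/(2\pi e)$.
\end{corollary}

The last two results show that $\preceq$ is a partial order on targets up to shift and reflection, and that it is not the trivial order.

\begin{theorem}
\label{th:rigid}
Two admissible densities $f$ and $g$ have the same matched sequences if and only if $g(x)=f(\pm x+b)$ almost everywhere, for some fixed sign and some $b\in\RR$.
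\end{theorem}

\begin{theorem}
\label{th:strict}
There are admissible $f$ and $g$ such that every sequence matched to $f$ is matched to $g$, while some sequence matched to $g$ is not matched to $f$.
\end{theorem}

\section{Construction of the Lattices and Their Cells}
\label{sec:con}
The idea is to hide in $\Lambda_n^f$ a sublattice that can just be resolved in the presence of noise $f$. Noise that is slightly worse for this sublattice then leaves an equivocation linear in $n$, and adding further lattice points cannot reduce it.

We use two lemmas, both proved in Appendix~\ref{app:con}. The first is Slepian--Wolf coding by a linear hash, as in \cite{Csiszar}.

\begin{lemma}
\label{lem:thin}
Let $f$ be admissible and let $\Gamma\subset\RR^m$ be a lattice. There are sublattices $L_N(\Gamma)\subset\Gamma^N$ with
\[
\log[\Gamma^N:L_N(\Gamma)]\le NH_f(\Gamma)+o(N)
\]
that have cells $\cV$ with $\Pr(\bW_f\in\cV)\to1$ as $N\to\infty$.
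\end{lemma}

The second adapts the device of Rogers \cite{Rogers}, in which each added dimension squares the uncovered fraction of space.

\begin{lemma}
\label{lem:complete}
Let $f$ be admissible and put $n'=n-\lceil\sqrt n\rceil$. Let $L_n\subset\RR^{n'}$ be lattices with $V(L_n)\le e^{n^2}$ and with cells $\cV$ such that $\Pr(\bW_f\in\cV)\ge e^{-o(n)}$. Then there are lattices $\Lambda_n\subset\RR^n$ containing $L_n\times\{0\}$, with bounded cells for which $D_\infty(\bU\|\bW_f)=o(n)$.
\end{lemma}

For large $n$, the lattice $\Lambda_n^f$ is obtained in three steps.
\begin{itemize}
\item List all lattices with a rational generating matrix, in all dimensions, as $\Gamma_j\subset\RR^{m_j}$, $j\ge1$. Put $N_j=\lfloor2^{-j}n'/m_j\rfloor$.
\item Form the product
\[
L_n=L_{N_1}(\Gamma_1)\times\dots\times L_{N_J}(\Gamma_J)\times\ZZ^{d}\subset\RR^{n'},
\]
where $d$ is the number of remaining coordinates. Here $J=J(n)\to\infty$ so slowly that $\sum_{j\le J}m_j=o(n)$, that $V(L_n)\le e^{n^2}$, and that each of the first $J$ factors has a cell of probability at least $1/2$.
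\item Since $d\le2^{-J}n+\sum_{j\le J}m_j=o(n)$, and some cell of $\ZZ$ has positive probability, $L_n$ has a cell of probability $e^{-o(n)}$. Let $\Lambda_n^f$ and its cell be those given by Lemma~\ref{lem:complete}.
\end{itemize}

\section{Proof of Theorem~\ref{th:order}}
\label{sec:proof}
We first express matching in terms of equivocation, and then bound the equivocation of $\Lambda_n^f$ from below.

\subsection{Matching and equivocation}
Let $B$ be a generating matrix of $\Gamma\subset\RR^m$, and let $\bK$ and $\bY$ be the integer and fractional parts of $B^{-1}\bW_f$. Then $H_f(\Gamma)=H(\bK)-I(\bK;\bY)$, which is finite because $\bK$ has finite variance. The divergence of $\bW_f\bmod\Gamma$ from the uniform law is the capacity of the mod-$\Gamma$ channel \cite{FTC}, and equals
\begin{equation}
C_f(\Gamma)=\log V(\Gamma)-h(\bW_f\bmod\Gamma)=\log V(\Gamma)-mh(f)+H_f(\Gamma).
\label{eq:C}
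\end{equation}
In particular, $f\preceq g$ implies $C_g\le C_f$. We need four properties.
\begin{enumerate}
\item[P1.] $H_f(\Gamma^N)=NH_f(\Gamma)$.
\item[P2.] If $L$ is a sublattice of $\Gamma$, then $H_f(\Gamma)\le H_f(L)+\log[\Gamma:L]$.
\item[P3.] If $L$ is a lattice on a subset of the coordinates and $L\times\{0\}\subset\Gamma$, then $H_f(L)\le H_f(\Gamma)$.
\item[P4.] $H_f(B\ZZ^m)$ is continuous in the invertible matrix $B$.
\end{enumerate}
P1 and P3 follow from (\ref{eq:H}). P2 holds because $\bW\bmod L$ takes at most $[\Gamma:L]$ values given $\bW\bmod\Gamma$.

For P4, note that $(\bK,\bY)$ converges almost surely along a convergent sequence of matrices. Then $H(\bK)$ converges, since the second moments stay bounded. Divergence is lower semicontinuous under weak convergence. Applied to $I(\bK;\bY)$, this makes $H_f$ upper semicontinuous. Applied to $C_f$, together with (\ref{eq:C}), it makes $H_f$ lower semicontinuous.

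\begin{lemma}
\label{lem:match}
A sequence $\Lambda_n$ is matched to an admissible $f$ if and only if $\log V(\Lambda_n)=nh(f)+o(n)$ and $H_f(\Lambda_n)=o(n)$.
\end{lemma}
See Appendix~\ref{app:match} for the proof.

\subsection{Every finite-dimensional defect is inherited}
\begin{proposition}
\label{prop:key}
Let $f,g$ be admissible and $t_n>0$. If a subsequence of $t_n\Lambda_n^f$ is matched to $g$, then $f\preceq\tilde g$, where $\tilde g$ is the rescaling of $g$ that has entropy $h(f)$.
\end{proposition}
\begin{IEEEproof}
All limits are along the subsequence. By (\ref{eq:BH}), $\Lambda_n^f$ is matched to $f$, so the volume condition of Lemma~\ref{lem:match} gives $\log t_n\to h(g)-h(f)$. Rescaling $g$ and the $t_n$ by a common constant, we may assume that $g=\tilde g$ and $t_n\to1$.

Fix $j$. For large $n$, properties P1--P4 and Lemma~\ref{lem:thin} give
\begin{align}
H_g(t_n\Lambda_n^f)&\ge H_g\big(t_nL_{N_j}(\Gamma_j)\big)
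\ge N_jH_g(t_n\Gamma_j)-\log[\Gamma_j^{N_j}:L_{N_j}(\Gamma_j)]\nonumber\\
&\ge\frac{2^{-j}n}{m_j}\big(H_g(\Gamma_j)-H_f(\Gamma_j)\big)-o(n).
\label{eq:key}
\end{align}
The left side is $o(n)$ by Lemma~\ref{lem:match}. Hence $H_g\le H_f$ on all rational lattices, and by P4 on all lattices.
\end{IEEEproof}

Theorem~\ref{th:order} now follows. Lemma~\ref{lem:match} shows that (a) implies (b). Since $\Lambda_n^f$ is matched to $f$, (b) implies (c). Under (c), the volume condition gives $h(g)=h(f)$, and Proposition~\ref{prop:key} with $t_n=1$ gives (a).

\section{Returning to the Gaussian target}
\label{sec:gauss}
We show that $\gamma\preceq g$ forces $g$ to be Gaussian. Fine lattices force $g$ to be smooth, and repetition lattices force it to be localized. Only a Gaussian density meets both requirements.

\subsection{Two families of test lattices}
For a random vector $\bX\in\RR^k$, let $C(\bX)$ be the divergence of $\bX\bmod2\pi\ZZ^k$ from the uniform law. For $k=1$, Pinsker's inequality, the bound $D\le\chi^2$ and Parseval's identity give
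\begin{equation}
\tfrac12|Ee^{iX}|^2\le C(X)\le2\sum_{j\ge1}|Ee^{ijX}|^2 .
\label{eq:pinsker}
\end{equation}
For Gaussian $X$ of variance $s\ge1$, it follows that
\begin{equation}
\tfrac12e^{-s}\le C(X)\le3e^{-s}.
\label{eq:wrapped}
\end{equation}

\begin{lemma}
\label{lem:tests}
If $\gamma\preceq g$, then for all real $\xi$ and $a$,
\[
|\hat g(\xi)|\le\sqrt6\,e^{-\xi^2/2},\qquad
B_g(a):=\int\sqrt{g(x)g(x+a)}\,dx\le e^{-a^2/8}.
\]
\end{lemma}
\begin{IEEEproof}
For $|\xi|\ge1$, the lattice $(2\pi/\xi)\ZZ$ gives $\frac12|\hat g(\xi)|^2\le C(\xi W_g)\le C(\xi W_\gamma)\le3e^{-\xi^2}$. For $|\xi|<1$ the first bound is trivial.

For the second, let $a\ne0$. Let $v\in\RR^{2m}$ have its first $m$ entries equal to $a$ and the others equal to $-a$. Take $\Gamma=\ZZ v+M\Gamma'$, where $\Gamma'$ is a lattice in $v^\perp$. From (\ref{eq:H}), the inequalities $\log2\cdot\min(1,x)\le\log(1+x)\le\sqrt x$, and the subadditivity of the square root,
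\[
\log2\int\min\big(g^{2m}(w),g^{2m}(w+v)\big)\,dw\le H_g(\Gamma)\le H_\gamma(\Gamma)\le\sum_{\lambda\in\Gamma\setminus\{0\}}e^{-\|\lambda\|^2/8}.
\]
As $M\to\infty$, the right side tends to $2\sum_{j\ge1}e^{-j^2ma^2/4}$.

Put $b(x)=\sqrt{g(x)g(x+a)}$ and, where $b>0$, put $\ell(x)=\frac12\log(g(x+a)/g(x))$. At $w=(x_1,\dots,x_m,y_1+a,\dots,y_m+a)$ the integrand equals
\[
\prod_ib(x_i)b(y_i)\cdot\exp\Big(-\Big|\sum_i\big(\ell(x_i)-\ell(y_i)\big)\Big|\Big).
\]
Restrict every variable to $\{b>0,\ |\ell|\le R\}$, and let $\beta_R$ be the integral of $b$ over this set. We may assume $\beta_R>0$. Under the product of the densities $b/\beta_R$, the sum has mean zero and variance at most $2mR^2$. By Jensen's inequality, the integral is at least $\beta_R^{2m}e^{-R\sqrt{2m}}$. Taking $2m$-th roots and letting $m\to\infty$ gives $\beta_R\le e^{-a^2/8}$. Finally, let $R\to\infty$.
\end{IEEEproof}

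\subsection{An uncertainty principle}
Hardy's theorem \cite{Hardy} assumes pointwise Gaussian decay of both $g$ and $\hat g$. Here only $B_g$ is controlled, so we apply the Phragm\'en--Lindel\"of argument behind that theorem to an average of products of translates. The facts about subharmonic functions that we use can be found in \cite[Ch.~2]{Ransford}.

\begin{lemma}
\label{lem:hardy}
Let $g$ be a probability density with $|\hat g(\xi)|\le Ke^{-\xi^2/2}$ and $B_g(a)\le Ke^{-a^2/8}$ for some $K$ and all real $\xi,a$. Then $g$ is Gaussian with variance one.
\end{lemma}
\begin{IEEEproof}
By Fourier inversion, $g$ agrees almost everywhere with an entire function, still written $g$, that satisfies $|g(x+iy)|\le Ke^{y^2/2}$. For a real interval $I$ of length in $(0,1]$, put
\[
\Phi(z)=\int_I\big|e^{z^2}g(c+z)g(c-z)\big|^{1/2}dc,\qquad u(z)=\log\frac{\Phi(z)}K .
\]
The integrand is log-subharmonic in $z$, and this property is preserved by integration. Also $\Phi(0)>0$, because $g$ has isolated zeros. So $u$ is subharmonic. The growth bound on $g$ gives $u(x+iy)\le x^2/2$. On the real axis, $\Phi(x)\le e^{x^2/2}B_g(2x)\le K$, so $u(x)\le0$.

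Fix $\delta>0$ and consider the subharmonic function $u-\delta xy$ on the first quadrant. It is nonpositive on the real axis and wherever $y\ge x/(2\delta)$. The remaining sector has opening less than $\pi/2$, and there the function is at most $|z|^2$. By the Phragm\'en--Lindel\"of principle, it is nonpositive on that sector too. Letting $\delta\to0$, and treating the other quadrants alike, gives $u\le0$ on the whole plane.

A subharmonic function that is bounded above on the plane is constant. Thus $\Phi(x)=\Phi(0)$ for every $I$, and by continuity
\[
g(c+x)g(c-x)=g(c)^2e^{-x^2}\qquad(c,x\in\RR).
\]
Choosing $c$ with $g(c)>0$ shows that $g>0$ on $\RR$. Taking logarithms and differentiating twice at $x=0$ gives $(\log g)''=-1$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:gauss} and Corollary~\ref{cor:r}}
Take $\Lambda_n=\Lambda_n^\gamma$. By Lemma~\ref{lem:match}, $V(\Lambda_n)^{2/n}\to2\pi e$, so the ball of volume $V(\Lambda_n)$ has radius $(1+o(1))\sqrt n$. The bound $D_\infty=o(n)$ says that $\gamma^n(u)\ge e^{-o(n)}/V(\Lambda_n)$ throughout a cell, that is, $\|u\|^2\le n+o(n)$. Hence the sequence is good for covering and for MSE.

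Suppose that the overlap bound fails for some admissible $g$ and every choice of $c$ and $n_0$. Then a subsequence of $t_n\Lambda_n$ is matched to $g$, for suitable $t_n$. Proposition~\ref{prop:key} gives $\gamma\preceq\tilde g$, and Lemmas~\ref{lem:tests} and~\ref{lem:hardy} show that $g$ is Gaussian. This proves the overlap bound. The divergence bound follows from (\ref{eq:BH}) after decreasing $c$.

For the corollary, let $g=e^{-|x|^r}/Z$ with $r\ne2$. Take any cell of $\Lambda_n$ with finite normalized $r$-th moment $G$, and scale it to volume $t^n$. Then $\frac1nD(\bU\|\bW_g)=t^rG+\log Z-\log t$, whose minimum over $t$ is $\frac1r\log(G/G_r^*)$. Therefore $G\ge e^{rc}G_r^*$ for $n\ge n_0$.

\section{Examples}
\label{sec:ex}
\emph{A numerical gap.} Let $f$ be Gaussian with variance $1/(2\pi e)$ and let $g$ be uniform on $[0,1]$. Both have entropy zero. For $\Gamma=\frac23\ZZ$, direct calculation, (\ref{eq:C}) and (\ref{eq:pinsker}) give
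\[
H_g(\Gamma)=\tfrac23\log2>0.4620,\qquad
H_f(\Gamma)\le\log\tfrac32+2\sum_{j\ge1}e^{-9\pi j^2/(2e)}<0.4166 .
\]
Apply Lemma~\ref{lem:complete} to $L_{n'}(\Gamma)$ alone. The resulting lattices are good for covering and have volume $e^{o(n)}$. As in (\ref{eq:key}), however, a uniform point of the unit cube has equivocation at least $0.045n$ modulo these lattices, for large $n$.

\emph{A permissible target that stands alone.} Let $f$ be uniform on $[0,1]$ and suppose that $f\preceq g$. Since $H_f(a\ZZ)=0$ for $a\ge1$, we have $g(x)g(x+a)=0$ almost everywhere for each such $a$. Thus $g$ is supported in an interval of length one, and $h(g)=0$ makes it uniform. So among admissible targets, $\Lambda_n^f$ is matched only to the shifts of $f$.

\emph{A target that does not.} Let $\delta\in(0,\frac13)$ be the number for which the probability vector $(\delta,1-2\delta,\delta)$ has entropy $\log2$. This entropy is $0.683\ldots$ at $\frac19$ and $0.735\ldots$ at $\frac18$, so
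\begin{equation}
\tfrac19<\delta<\tfrac18 .
\label{eq:delta}
\end{equation}
Take the following independent variables:
\begin{itemize}
\item $X$ is uniform on $[0,1)$;
\item $T$ is an integer, with $\Pr(T=j)$ proportional to $e^{-\eta|j|}$;
\item $K$ takes the values $-1,0,1$ with probabilities $\delta,1-2\delta,\delta$;
\item $K'$ is uniform on $\{0,1\}$.
\end{itemize}
Put
\begin{equation}
W_f=X+3T+K,\qquad W_g=X+3T+K'.
\label{eq:pair}
\end{equation}
Appendix~\ref{app:strict} shows that this pair proves Theorem~\ref{th:strict} when $\eta>0$ is small enough.

\section{Summary}
Goodness for covering and for MSE guarantees that the LQN can approach Gaussian noise, and it guarantees no other admissible i.i.d.\ target. For a general admissible target, the further targets that every matched sequence must serve are exactly those above it in the order $\preceq$. The constant $c$ in Theorem~\ref{th:gauss} depends on the target and is not explicit. Its best value remains open, as does a single-letter description of $\preceq$.

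\appendices

\section{Proof of Lemma~\ref{lem:match}}
\label{app:match}
Write $h=h(f)$, $V=V(\Lambda_n)$ and $\bX^*=\bX\bmod\Lambda_n$, and fix $\epsilon>0$.

Assume the two conditions. Let $\cV$ contain a point of largest $f^n$ from almost every coset. By (\ref{eq:H}) and Jensen's inequality, $\Pr(\bW\in\cV)\ge e^{-H_f(\Lambda_n)}=e^{-o(n)}$. Hence $\Pr(\bW\in\cV\cap A_\epsilon)\ge e^{-o(n)}$ as well. On $A_\epsilon$ we have $1/V\ge e^{-\epsilon n-o(n)}f^n$, so $\omega\ge e^{-\epsilon n-o(n)}$. As $\epsilon$ is arbitrary, the sequence is matched.

Conversely, assume $\omega\ge e^{-o(n)}$. Then
\[
e^{-o(n)}\le\int_{\cV\cap A_\epsilon}\min(1/V,f^n)\le\min\big(e^{n(h+\epsilon)}/V,\ Ve^{-n(h-\epsilon)}\big),
\]
which gives the volume condition. Let $\bW'$ have the law of $\bW$ conditioned on $\cV\cap A_\epsilon$. Then $D(\bW'\|\bW)=o(n)$. Since reduction modulo $\Lambda_n$ is injective on $\cV$,
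\begin{equation}
h\big((\bW')^*\big)=h(\bW')\ge n(h-\epsilon)-o(n).
\label{eq:cond}
\end{equation}
We transfer this bound to $\bW$ by coupling and smoothing, following the method of Polyanskiy and Wu \cite{PW}.

Because $\bW$ has independent components, Marton's inequality \cite{Marton}, \cite[Ch.~8]{BLM} provides a coupling in which the expected number of indices with $W_i\ne W_i'$ is at most $\sqrt{nD(\bW'\|\bW)/2}=o(n)$. Fix $\Delta>0$ and put $c(x)=2\log(1+|x|/\Delta)$. This function is subadditive, so for every $M>0$,
\[
c(W_i-W_i')\le2M\,1\{W_i\ne W_i'\}+(c(W_i)-M)_++(c(W_i')-M)_+ .
\]
Sum over $i$. Apply Jensen's inequality to the second terms, and the variational bound $EF(\bW')\le D(\bW'\|\bW)+\log Ee^{F(\bW)}$ to the third. This gives
\[
E\sum_ic(W_i-W_i')\le o(n)+2n\log Ee^{(c(W_1)-M)_+}.
\]
Finite variance makes $e^{c(W_1)}$ integrable, so the logarithm tends to zero as $M\to\infty$. The left side is therefore $o(n)$.

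Let $\bY$ be an independent vector of i.i.d.\ Cauchy variables of scale $\Delta$. The logarithm of this Cauchy density changes by at most $c(x)$ under a shift by $x$. Hence the periodic density $q$ of $(\bW+\bY)^*$ satisfies $|\log q(x)-\log q(x')|\le\sum_ic(x_i-x_i')$. It follows that
\[
h\big((\bW')^*\big)\le h\big((\bW'+\bY)^*\big)\le-E\log q(\bW'+\bY)\le h\big((\bW+\bY)^*\big)+o(n).
\]
By data processing,
\[
h\big((\bW+\bY)^*\big)-h(\bW^*)=I\big(\bY;(\bW+\bY)^*\big)\le n\big(h(W_1+Y_1)-h\big).
\]
Combining these with (\ref{eq:cond}) and $H_f(\Lambda_n)=nh-h(\bW^*)$ gives
\[
\limsup_n\tfrac1nH_f(\Lambda_n)\le\epsilon+h(W_1+Y_1)-h .
\]
Finally, $\limsup_{\Delta\to0}h(W_1+Y_1)\le h$. To see this, write $h(X)=E\log(\pi(1+X^2))-D(X\|X_0)$ with $X_0$ standard Cauchy, and use dominated convergence for the first term and lower semicontinuity for the second. Letting $\Delta\to0$ and $\epsilon\to0$ completes the proof.

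\section{Proofs of Lemmas~\ref{lem:thin} and~\ref{lem:complete}}
\label{app:con}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:thin}]
Write $H=H_f(\Gamma)$ and fix $\epsilon>0$. Let $S$ be the set of $w\in\RR^{mN}$ with $\|w\|\le N$ whose conditional probability, given their coset of $\Gamma^N$, is at least $e^{-N(H+\epsilon)}$. By the law of large numbers, $\Pr(\bW\in S)\to1$. Each coset contains at most $e^{N(H+\epsilon)}$ points of $S$.

For large $N$, choose a prime $p$ between $e^{N(H+2\epsilon)}$ and $e^{N(H+3\epsilon)}$. Let $L$ be the kernel of a uniformly random homomorphism $\Gamma^N\to\ZZ_p$. Its index is at most $p$. The difference of two distinct points of $S$ in one coset has length at most $2N$, so for large $N$ it is not in $p\Gamma^N$. It therefore lies in $L$ with probability $1/p$.

Delete from $S$ every point that is congruent modulo $L$ to another point of $S$. The expected probability of the deleted set is at most $e^{-\epsilon N}$, and the remaining set lies in a cell of $L$. So some $L$ has a cell of probability at least $\Pr(\bW\in S)-e^{-\epsilon N}$. Now let $\epsilon\to0$ slowly with $N$.
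\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:complete}]
Write $h=h(f)$, $L=L_n$ and $k=\lceil\sqrt n\rceil$. It suffices to obtain $D_\infty\le6\epsilon n+o(n)$ for each fixed $\epsilon>0$, since $\epsilon$ can then tend to zero slowly with $n$.

\emph{Step 1: a large set near which the density is large.}
The density $f$ is continuous at some point where it is positive. So there are an interval $I=[x_0,x_0+\ell)$ and $c,\Delta_0>0$ with $f\ge c$ on $I+(-\Delta_0,\Delta_0)$. Put $\kappa=(\sup f)/c$.

For $0<\Delta\le\Delta_0$, label the real numbers as follows. Put $s(x)=\star$ if $|x|\le1/\Delta$ and $f(x+u)\ge e^{-\epsilon}f(x)$ for all $|u|<\Delta$. Otherwise let $s(x)$ be the integer $s$ with $x-s\ell\in I$. Continuity almost everywhere gives $\Pr(s(W)=\star)\to1$ as $\Delta\to0$. Finite variance gives $\sum_{s\in\ZZ}\sqrt{\Pr(W\in I+s\ell)}<\infty$. By dominated convergence, we can fix $\Delta$ so that
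\[
\sum_{s\in\ZZ}\sqrt{\kappa\Pr(s(W)=s)}\le\epsilon .
\]

Split $\cV\cap A_\epsilon\subset\RR^{n'}$ into pieces $\cV_\bs$ according to the vector $\bs$ of labels. Let $b(\bs)$ count the integer labels, and put $a_\bs=\kappa^{-b(\bs)}\Pr(\bW\in\cV_\bs)$. Then
\[
e^{-o(n)}\le\sum_\bs\Pr(\bW\in\cV_\bs)\le\sum_\bs\sqrt{a_\bs}\sqrt{\kappa^{b(\bs)}\Pr(s(\bW)=\bs)}\le(1+\epsilon)^n\sup_\bs\sqrt{a_\bs}.
\]
For large $n$, some $\bs$ thus has $a_\bs\ge e^{-3\epsilon n}$. Let $S$ be the translate of this $\cV_\bs$ that moves the coordinates with integer labels into $I$, and put $S^+=S+[0,\Delta)^{n'}$.

By typicality, $S$ has volume $|S|\ge\Pr(\bW\in\cV_\bs)e^{n'(h-\epsilon)}$. By typicality and the definition of the labels, $f^{n'}\ge\kappa^{-b(\bs)}e^{-n'(h+2\epsilon)}$ on $S^+$. Hence
\begin{equation}
|S|\,\inf_{S^+}f^{n'}\ge e^{-6\epsilon n}.
\label{eq:S}
\end{equation}
In particular, $|S|\ge e^{-O(n)}$.

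\emph{Step 2: covering the torus.}
Give $\RR^{n'}/L$ its uniform probability measure. Let $A$ and $B$ be the images of $S$ and $[0,\Delta)^{n'}$. Since $S$ lies in a translate of a cell, $A$ has measure $\alpha=|S|/V(L)$. The set $S$ is covered by $e^{O(n)}$ translates of $[0,\Delta)^{n'}$, so $B$ has measure at least $\alpha e^{-O(n)}\ge e^{-n^2-O(n)}$.

Put $M_1=\lceil2/\alpha\rceil\le3/\alpha$. For independent uniform points $x,y$ of the torus, the points $x-zy$ with $z=0,\dots,M_1-1$ are uniform and pairwise independent. By Chebyshev's inequality, they all miss $A$ with probability at most $1/(M_1\alpha)\le\frac12$. So for some $y_1$, the set $A_1=\bigcup_{0\le z<M_1}(A+zy_1)$ has measure at least $\frac12$.

For $j=2,\dots,k$, put $M_j=2$ and $A_j=A_{j-1}\cup(A_{j-1}+y_j)$. Averaging over $y_j$ shows that it can be chosen so that the measure of the complement of $A_j$ is at most the square of that of $A_{j-1}$. The complement of $A_k$ then has measure at most $2^{-2^{k-1}}$. For large $n$ this is less than the measure of $B$, so every set $x-B$ meets $A_k$. Thus $A_k+B$ is the whole torus.

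\emph{Step 3: the lattice.}
Lift the $y_j$ to $\RR^{n'}$ and define
\[
\Lambda_n=\Big\{\Big(\lambda+\sum_jz_jy_j,\ \frac{\ell z_1}{M_1},\dots,\frac{\ell z_k}{M_k}\Big):\ \lambda\in L,\ z\in\ZZ^k\Big\}.
\]
Given $(x,x')\in\RR^{n'}\times\RR^k$, the condition $x_j'-\ell z_j/M_j\in I$ allows $M_j$ consecutive values of $z_j$. By Step~2, some allowed $z$ has $x-\sum_jz_jy_j\in S^++L$. So the bounded set $S^+\times I^k$ meets every coset of $\Lambda_n$, and it contains a cell. Moreover,
\[
V(\Lambda_n)=\frac{V(L)\,\ell^k}{M_12^{k-1}}\ge|S|\,e^{-O(k)} .
\]
With (\ref{eq:S}) and $f\ge c$ on $I$, this gives $V(\Lambda_n)f^n\ge e^{-6\epsilon n-O(k)}$ throughout the cell, as required.
\end{IEEEproof}

\section{Proofs of Corollary~\ref{cor:rev} and Theorem~\ref{th:rigid}}
\label{app:rigid}
Extra coordinates of a test lattice can be used to manufacture Gaussian noise. Let $\sigma_f^2$ be the variance of $f$, and let $\bN_Q$ denote an independent centered Gaussian vector with covariance $Q$.

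\begin{lemma}
\label{lem:clt}
If $f\preceq g$, then $\sigma_f\le\sigma_g$, and for every $\xi\in\RR^k$ and every positive definite $k\times k$ matrix $Q$,
\begin{equation}
C(\xi W_g+\sigma_g\bN_Q)\le C(\xi W_f+\sigma_f\bN_Q).
\label{eq:clt}
\end{equation}
\end{lemma}
\begin{IEEEproof}
For an invertible $m\times m$ matrix $R$, the lattice $2\pi R^{-1}\ZZ^m$ gives $C(R\bW_g)\le C(R\bW_f)$. We first extend this to $k\times m$ matrices $R$ of rank $k$.

Complete $R$ to an invertible matrix by rows $R'$. For either noise, let $q(y,y')$ be the density of $(R\bW,R'\bW)\bmod2\pi$ relative to the uniform law. Let $q_j$ be its average over the shifts of $y'$ by $2^{-j}2\pi\ZZ^{m-k}$. Then $C(R\bW,2^jR'\bW)=\int q_j\log q_j$. The functions $q_j$ converge in $L^1$ to the marginal density of $y$, as one sees by approximating $q$ by continuous functions. By Jensen's inequality, $q_j\log q_j$ lies between $-1/e$ and an average of shifts of the integrable function $q\log q$. These functions are therefore uniformly integrable, and $C(R\bW,2^jR'\bW)\to C(R\bW)$. This proves the extension.

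Now choose $R$ so that $R\bW=\xi W_0+Q^{1/2}\bS_N$, where each of the $k$ components of $\bS_N$ is $N^{-1/2}$ times a sum of $N$ separate copies of $W$. Since $C$ is invariant under shifts, we may center $\bS_N$. Barron's theorem \cite{Barron} states that, for a density with finite variance and finite entropy, the divergence of the centered normalized sums from the Gaussian of the same variance tends to zero. By data processing, the densities $p_N$ and $p$ of $R\bW$ and $\xi W_0+\sigma\bN_Q$ on the torus satisfy $D(p_N\|p)\to0$. As $\log p$ is bounded,
\[
C(R\bW)=D(p_N\|p)+\int p_N\log p\ \longrightarrow\ \int p\log p .
\]
This proves (\ref{eq:clt}). Taking $k=1$ and $\xi=0$, and letting $Q\to\infty$ in (\ref{eq:wrapped}), gives $\sigma_f\le\sigma_g$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:rev}]
Suppose that $G_2(\Lambda_n^f)\to1/(2\pi e)$ along a subsequence. By the calculation at the end of Section~\ref{sec:gauss} with $r=2$, a rescaling of this subsequence is matched to $\gamma$. Proposition~\ref{prop:key} gives $f\preceq\tilde\gamma$, where $\tilde\gamma$ is Gaussian with entropy $h(f)$. By Lemma~\ref{lem:clt}, the variance of $f$ is at most that of $\tilde\gamma$. Only a Gaussian density attains this entropy under that constraint.
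\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:rigid}]
Shifts and negatives of cells are cells, which proves one direction. For the other, Theorem~\ref{th:order} gives $f\preceq g$ and $g\preceq f$. By Lemma~\ref{lem:clt} the variances agree, and $C(\xi W_f+\bN_Q)=C(\xi W_g+\bN_Q)$ for all $\xi$ and $Q$.

Fix $k\ge2$ and $\xi\in\RR^k$. Modulo $2\pi$, the vector $\xi W_f+\bN_Q$ has density $1+u$, where $u$ has Fourier coefficients $\hat f(v\cdot\xi)e^{-v^TQv/2}$ for $v\in\ZZ^k\setminus\{0\}$. Consider the nonempty open set of $Q$ on which $\sum_{v\ne0}e^{-v^TQv/2}<1$. There, expanding $(1+u)\log(1+u)$ gives the absolutely convergent series
\[
C(\xi W_f+\bN_Q)=\sum_{r\ge2}\frac{(-1)^r}{r(r-1)}
\sum_{\substack{v_1,\dots,v_r\ne0\\ v_1+\dots+v_r=0}}
\ \prod_{i=1}^r\hat f(v_i\cdot\xi)\,
\exp\Big(-\tfrac12\operatorname{tr}\Big(Q\sum_iv_iv_i^T\Big)\Big).
\]
Group the terms by the integer matrix $\sum_iv_iv_i^T$. The result is a Laurent series in the variables $e^{-Q_{jj}/2}$ and $e^{-Q_{jl}}$, $j<l$. Its coefficients are determined by its values on an open set of positive arguments, so they agree for $f$ and $g$.

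We compute the coefficient of the matrix with $2$ on the diagonal and $1$ elsewhere. Arrange $v_1,\dots,v_r$ as the rows of an integer matrix. Each column has sum zero and squared length $2$, so column $j$ is a difference $\be_{a_j}-\be_{b_j}$ of unit vectors. Two distinct columns have inner product $1$, so exactly one of $a_j=a_l$ and $b_j=b_l$ holds. If $a_1=a_2$ and $a_l\ne a_1$, then $b_1=b_l=b_2$, which is impossible. The case $b_1=b_2$ is symmetric. Hence either all $a_j$ coincide and the $b_j$ are distinct, or the reverse.

No row is zero, so $r=k+1$. Up to order and a common sign, the rows are the $k$ unit vectors and $(-1,\dots,-1)$. The coefficient is therefore
\[
2(-1)^{k+1}(k-1)!\ \operatorname{Re}\Big[\hat f(-\xi_1-\dots-\xi_k)\prod_{j=1}^k\hat f(\xi_j)\Big].
\]

For a finite tuple $\zeta$ of reals with sum zero, put $P_f(\zeta)=\prod_j\hat f(\zeta_j)$. Since tuples can be padded with zeros, we have shown that $\operatorname{Re}P_f=\operatorname{Re}P_g$ on all of them. Concatenating two tuples gives
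\[
\operatorname{Im}P_f(\zeta)\operatorname{Im}P_f(\zeta')=\operatorname{Im}P_g(\zeta)\operatorname{Im}P_g(\zeta').
\]
So either $P_g=P_f$ everywhere or $P_g=\overline{P_f}$ everywhere. After reflecting $f$ if necessary, $P_g=P_f$.

The last step is the classical recovery of a function from its correlations of all orders \cite{AK}. Pairs $(t,-t)$ give $|\hat f|=|\hat g|$. Triples show that the continuous unimodular function $\chi=\hat g/\hat f$ satisfies $\chi(s+t)=\chi(s)\chi(t)$ near zero, so $\chi(t)=e^{ibt}$ there for some real $b$. For any $t$ with $\hat f(t)\ne0$, the tuple $(t,-t/k,\dots,-t/k)$ with $k$ large gives $\chi(t)=e^{ibt}$ as well. Thus $g$ is a shift of $f$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:strict}}
\label{app:strict}
The densities in (\ref{eq:pair}) are admissible, and both have entropy $H(T)+\log2$. They are not related by a shift or a reflection, since $f$ is positive everywhere and $g$ vanishes on intervals. By Theorems~\ref{th:order} and~\ref{th:rigid}, it suffices to show that for some $\eta>0$ and every lattice $\Gamma$,
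\begin{equation}
h(\bW_g\bmod\Gamma)\ge h(\bW_f\bmod\Gamma).
\label{eq:goal}
\end{equation}
Modulo $3$, the channel with additive noise $K'$ turns out to be more capable than the one with noise $K$, much as an erasure channel is more capable than a binary symmetric channel of equal capacity \cite{GNSW}. The term $3T$ makes densities nearly $3$-periodic, and we show that the comparison survives this approximation.

\subsection{Reduction to a local inequality}
Let $\varphi(t)=t\log t$. For $a,b,c\ge0$, define
\begin{align*}
\phi(a,b)&=\tfrac12\varphi(a)+\tfrac12\varphi(b)-\varphi\big(\tfrac{a+b}2\big),\\
\psi(a,b,c)&=\delta\varphi(a)+(1-2\delta)\varphi(b)+\delta\varphi(c)-\varphi\big(\delta a+(1-2\delta)b+\delta c\big),\\
\tau(a,b)&=\big(-\delta\log\delta-\tfrac14\log2\big)\frac{(a-b)^3}{(a+b)^2},\qquad\tau(0,0)=0,\\
L(a,b,c)&=\tfrac12\phi(a,b)+\tfrac12\phi(b,c)-\psi(a,b,c)+\tau(a,b)-\tau(b,c).
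\end{align*}
These functions are continuous and homogeneous of degree one, and $\tau$ is Lipschitz. The constant in $\tau$ makes $L(1,0,0)=L(0,0,1)=0$, and the definition of $\delta$ then gives $L(0,1,0)=0$. For $x=(x_1,x_2,x_3)$, put
\[
S(x;u,v)=L(x_1,x_2,x_3)+L(x_2,x_3,e^ux_1)+L(x_3,e^ux_1,e^vx_2).
\]

\begin{lemma}
\label{lem:local}
There is $\eta>0$ such that $S(x;u,v)\ge0$ for all $x\in[0,\infty)^3$ and all $|u|,|v|\le\eta$.
\end{lemma}

To deduce (\ref{eq:goal}), use this $\eta$ and replace $K_i$ by $K_i'$ one coordinate at a time. At step $i$, let $\bY$ be the current noise vector with the summand $K_i$ omitted, and let $q$ be the density of $\bY\bmod\Gamma$. This density is bounded, because the density of $\bY$ decays exponentially. The $i$-th component of $\bY$ is $X_i+3T_i$, so
\[
e^{-\eta}q(y)\le q(y+3\be_i)\le e^\eta q(y).
\]
Put $q_j(y)=q(y+j\be_i)$. Adding $K_i'\be_i$ to $\bY$ raises the entropy on the torus by $\int\phi(q_0,q_1)$, and adding $K_i\be_i$ raises it by $\int\psi(q_0,q_1,q_2)$. By translation invariance, the terms in $\tau$ cancel on integration, and the replacement changes the entropy by
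\[
\int L(q_0,q_1,q_2)=\frac13\int\big[L(q_0,q_1,q_2)+L(q_1,q_2,q_3)+L(q_2,q_3,q_4)\big].
\]
The last integrand is nonnegative by Lemma~\ref{lem:local}. This proves (\ref{eq:goal}).

\subsection{Proof of Lemma~\ref{lem:local}}
By homogeneity, let $x$ lie in the simplex $x_1+x_2+x_3=1$. By compactness, it suffices to show that $S\ge0$ in a neighborhood of each point $(x;0,0)$. Put $\rho=1-3\delta$, so that $\frac58<\rho<\frac23$ by (\ref{eq:delta}). Then
\[
S_0(x):=S(x;0,0)=\sum_{i=1}^3F(x_i),\qquad
F(t)=\varphi(\delta+\rho t)-\varphi\big(\tfrac{1-t}2\big),\qquad
F''(t)=\frac{\rho^2}{\delta+\rho t}-\frac1{2(1-t)} .
\]
The function $S_0$ vanishes at the three vertices and at the center. We show that it is positive elsewhere, which settles those points by continuity, and then treat the four zeros.

\emph{Edges.} The sum $F''(t)+F''(1-t)$ has the sign of $\rho^2t(1-t)-\delta$. This is negative, because $\rho^2/4<\frac19<\delta$. So $S_0$ is strictly concave on each edge, and positive between its endpoints.

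\emph{Interior.} Since $F''$ is strictly decreasing, $F'$ takes each value at most twice. An interior critical point of $S_0$ therefore has two equal coordinates. Consider $\Psi(s)=2F(s)+F(1-2s)$ on $[0,\frac12]$. With $y=\delta+\rho s$,
\[
\Psi''(s)=\frac{2\rho^2}{y(1-2y)}-\frac1{s(1-s)} .
\]
This has the sign of $2\rho^2s(1-s)-y(1-2y)$, which is an affine function of $s$. It is negative at $0$ and equals $(4\rho^2-1)/9>0$ at $\frac13$. Thus, for some $s_0\in(0,\frac13)$, the function $\Psi$ is strictly concave on $[0,s_0]$ and strictly convex on $[s_0,\frac12]$.

Since $\Psi(\frac13)=\Psi'(\frac13)=0$, convexity gives $\Psi>0$ on $[s_0,\frac12]\setminus\{\frac13\}$. Since $\Psi(0)=0$, concavity gives $\Psi>0$ on $(0,s_0]$. Hence the minimum of $S_0$ is zero. Any interior zero is then a critical point, and so it is the center.

\emph{Near the center.} For small $\alpha,\beta$, Taylor expansion gives
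\[
L(1+\alpha,1,1+\beta)=\big(\tfrac1{16}-\tfrac\delta2\big)(\alpha^2+\beta^2)+\tfrac{\delta^2}2(\alpha+\beta)^2+O(|\alpha|^3+|\beta|^3).
\]
As $\delta<\frac18$, each of the three terms of $S$ is nonnegative when $x$ is near the center and $u,v$ are small.

\emph{Near a vertex.} Let $\varepsilon$ be the sum of the two small coordinates of $x$, and let $|u|,|v|\le\eta\le1$. The formula for $F$ gives $S_0(x)=\frac\varepsilon2\log\frac1\varepsilon+O(\varepsilon)$.

Each term $L$ of $S$ has one large argument, and vanishes when its two small arguments are set to zero. The summands $\tau$, and the summands $\varphi$ that involve the large argument, are Lipschitz. Up to $O(\varepsilon)$, therefore, $S$ is a fixed linear combination of values of $\varphi$ at nonnegative linear forms in the small arguments. Passing from $(0,0)$ to $(u,v)$ multiplies each form by a factor in $[e^{-\eta},e^\eta]$, which changes its value under $\varphi$ by $O(\eta\varepsilon\log\frac1\varepsilon)$. Hence
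\[
S(x;u,v)\ge\big(\tfrac12-O(\eta)\big)\,\varepsilon\log\tfrac1\varepsilon-O(\varepsilon),
\]
with absolute implied constants. This is nonnegative for small $\eta$ and $\varepsilon$, and $S=0$ when $\varepsilon=0$. The lemma follows, and with it Theorem~\ref{th:strict}.

\end{document}
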